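\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Psid}{\Psi^{\dagger}}

\title{A Short Proof of Existence and Universal Approximation\\
for the Forecasting Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

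\begin{document}
\maketitle

\begin{abstract}
Data-driven forecasting seeks a map from the observed past of a dynamical
system to its future. Calvello, Carlson, Kovachki, Manta and Stuart proved
that, under an observability-rank condition, this map exists, is continuous,
and can be approximated in $C^k$ by a transformer neural operator. Their proof
rests on a chain of general universal approximation theorems. We give a short
proof of the full result that quotes no approximation theorem other than
Stone--Weierstrass. It has two parts: (i) the observed path determines the
future, so compactness makes the forecasting map continuous; (ii) one
elementary density statement, applied twice, supplies both the input network
and the output network of the transformer. The argument also covers the
smoothing problem. It uses the rank condition only to distinguish initial
states, and for analytic vector fields it gives the forecasting result on
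every compact set of initial conditions.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A learned forecast can be accurate only if the observations determine the
future, and only if the architecture can express that dependence. Calvello,
Carlson, Kovachki, Manta and Stuart \cite{CCKMS} study these two requirements
for the system
\begin{subequations}
\label{eq:system}
\begin{align}
\dot p &= f(p,q), \qquad p(0)=p_0\in\R^{d_p},\\
\dot q &= g(p,q), \qquad q(0)=q_0\in\R^{d_q},
\end{align}
\end{subequations}
in which $p$ is observed and $q$ is hidden. Their main result
\cite[Theorems 3.2 and 4.3]{CCKMS} concerns compact sets of initial conditions
near a point where an observability-rank condition holds. It asserts that:
(i) a continuous operator $\Psid_F$ sends $p|_{[0,T]}$ to $p|_{[T,T+\tau]}$;
(ii) transformer neural operators approximate $\Psid_F$ uniformly, with the
error measured in $C^k$. The purpose of this paper is to prove (i) and (ii)
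directly.

\subsection{Context and Literature Review}

The rank condition goes back to Hermann and Krener \cite{HK}. In \cite{CCKMS}
it is used to build $\Psid_F$ from differentiation, evaluation at time zero, a
local inverse and the flow. Other conditions under which the history of an
observable determines its evolution are studied by Liu and Xiu \cite{LX}.

Most of the work lies in (ii), which \cite{CCKMS} deduces from the
universality of transformer neural operators \cite[Theorem 22]{CKLS}. That
theorem comes from the universality of averaging neural operators, due to
Lanthaler, Li and Stuart \cite[Theorem 2.1]{LLS}, whose proof has three stages.
First, boundary-adapted mollification is used to replace the operator by a
finite sum $\sum_j\alpha_j(u)\eta_j$, with functionals $\alpha_j$ continuous on
$L^1$. Next, an encoder is constructed to approximate the $\alpha_j$. Finally,
a decoder is constructed and composed with the encoder. The argument calls in
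turn on the theorem that shallow networks approximate functions together with
their derivatives \cite[Theorem 4.1]{Pinkus}. Moreover, these operator theorems
are stated for maps defined on all of $C^k$, so a literal application requires
extending $\Psid_F$ beyond its compact domain. The proof below needs none of
these steps.

\subsection{Contributions and Outline}

\begin{enumerate}[label=\textbf{(C\arabic*)},leftmargin=.6in]
\item We obtain existence and continuity of $\Psid_F$ from compactness, without
constructing an operator that recovers the state (Theorem~\ref{thm:exist}).
\item We prove $C^k$ approximation of $\Psid_F$ from first principles
(Theorem~\ref{thm:approx}). The only auxiliary approximation result is
Proposition~\ref{prop:density}, proved here by a difference quotient, the
Stone--Weierstrass theorem and an integration in time.
\item We show that both conclusions hold whenever the observed past determines
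the observed future. This hypothesis is necessary, follows from the rank
condition, and is automatic for analytic vector fields.
\end{enumerate}

The rest of this section credits the ideas we use and fixes the setting.
Section~\ref{sec:obs} treats observability, Section~\ref{sec:exist} existence
and Section~\ref{sec:approx} approximation. Section~\ref{sec:smooth} recovers
the smoothing results \cite[Theorems 5.1 and 5.2]{CCKMS}, and
Section~\ref{sec:conc} concludes. Appendix~\ref{app:arch} recalls the
architectures and lists the weights that realize our approximant.

\subsection{Key Pre-Existing Methodologies}

The devices in our proof are individually known; what we contribute is their
arrangement into a short and complete argument. The observation that a single
average provides enough nonlocality is from \cite{LLS}. Producing that average
by attention with zero queries and keys is from \cite{CKLS,CCKMS}. Obtaining
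monomials by differentiating a smooth activation in its weights is the
classical argument found in \cite{LLPS,Pinkus}. Uniform density of networks
built on a point-separating family of features, which is the case $k=0$ of
Proposition~\ref{prop:density}, is also known; see Stinchcombe
\cite{Stinchcombe} and the related results in \cite{CST,Ismailov}. Cuchiero,
Schmocker and Teichmann \cite{CST} allow Banach-valued outputs, but their
readouts are arbitrary elements of the output space. To use these here, one
would still have to emulate the readouts, and multiplication by them, within
the architecture.

The closest proofs we know apply Stone--Weierstrass jointly in the input and
the evaluation point, as we do. Furuya, de Hoop and Peyr\'e \cite{FHP} do this
for deep transformers acting on measures, and then emulate products with
further layers. Koren and Lanthaler \cite{KL} do it for convolutional neural
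operators, and separate inputs through the choice of lifting network, an idea
we also use. Both arguments work in the uniform norm and invoke the
finite-dimensional universal approximation theorem. Here all products come
from one hidden layer, the time derivatives come from integration, and the
finite-dimensional statement we need is a special case of the same
proposition.

\subsection{Notation}

For a compact interval $J$ of length $|J|$, the space $C^k(J;\R^m)$ has norm
$\|z\|_{C^k}=\sum_{j=0}^k\|\partial_t^jz\|_\infty$. A family of functions
\emph{separates points} if for any two distinct points some member takes
different values at them. We fix a non-polynomial activation
$\sigma\in C^\infty(\R)$, acting componentwise on vectors. (In \cite{CCKMS}
$\sigma$ is also Lipschitz; we do not need this.) A \emph{shallow network} is a
map $\xi\mapsto A_2\sigma(A_1\xi+b_1)+b_2$ of any finite width. Linear
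combinations and tuples of shallow networks are again shallow networks, as one
sees by concatenating hidden units.

The proof uses three textbook results.
\begin{itemize}
\item \emph{Stone--Weierstrass} \cite[Theorem 7.32]{Rudin}: an algebra of
continuous real functions on a compact metric space $X$ that contains the
constants and separates points is dense in $C(X)$.
\item \emph{Inverse function theorem} \cite[Theorem 9.24]{Rudin}: a $C^1$ map
$\R^d\to\R^d$ whose derivative at a point is invertible is injective on an open
neighborhood of that point.
\item \emph{Continuity of flows} \cite[Theorem 6.1]{Teschl}: the flow of a
$C^1$ vector field is jointly continuous in time and initial condition,
wherever it is defined.
\end{itemize}

\subsection{Dynamical System Setup}

Write $d=d_p+d_q$ and $\phi=(f,g)$, and fix $T,\tau>0$. The following
assumption, taken from \cite{CCKMS}, is in force throughout.

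\begin{assumption}[Regularity]
\label{ass:reg}
The vector field $\phi$ lies in $C^k(\R^d;\R^d)$ for an integer $k\ge1$, and
every solution of \eqref{eq:system} is defined for all $t\ge0$.
\end{assumption}

Let $\Phi(t,x)=(p(t),q(t))$ be the solution starting from $x=(p_0,q_0)$, and
let $\cL w=(Dw)\phi$ denote the Lie derivative. By the chain rule,
\begin{equation}
\label{eq:chain}
\partial_t^j\Phi(t,x)=(\cL^{j-1}\phi)\bigl(\Phi(t,x)\bigr),\qquad 1\le j\le k.
\end{equation}
These derivatives are therefore continuous in $(t,x)$, and uniformly so on
compact sets. Hence the three paths
\[
p_x=p|_{[0,T]},\qquad p_x^+=p|_{[T,T+\tau]},\qquad q_x=q|_{[0,T]}
\]
depend continuously on $x$ in the $C^k$ norm. For a nonempty compact set
$I\subset\R^d$ we put
\[
S^I=\{p_x:x\in I\};
\]
this set is written $S^I_{[0,T],p}$ in \cite{CCKMS}. We give $S^I$ the supremum
metric. As a continuous image of $I$, it is compact.

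\section{Observability}
\label{sec:obs}

Our analysis of forecasting uses a single property of the set $I$, namely that
the past determines the future:
\begin{equation}
\label{eq:D}
x,y\in I\ \text{ and }\ p_x=p_y\quad\Longrightarrow\quad p_x^+=p_y^+ .
\tag{D}
\end{equation}
No forecasting map can exist without \eqref{eq:D}. In this section we give two
sufficient conditions for it.

\subsection{Observability-Rank Condition}

For $1\le n\le k$ define the $C^1$ map $F^{(n)}\colon\R^d\to\R^{(n+1)d_p}$ by
\[
F^{(n)}(x)=\bigl(p_0,\,f(x),\,\cL f(x),\dots,\cL^{n-1}f(x)\bigr),
\qquad x=(p_0,q_0).
\]
The hypothesis of \cite{CCKMS} is the following.

\begin{assumption}[Observability-Rank Condition]
\label{ass:rank}
There are a point $x^\star\in\R^d$, an integer $1\le n\le k$ and a linear map
$L\colon\R^{(n+1)d_p}\to\R^d$ such that $D(LF^{(n)})(x^\star)$ is invertible.
\end{assumption}

Let $U$ be any open neighborhood of $x^\star$ on which $LF^{(n)}$ is injective.
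The inverse function theorem provides one, and the theorems of \cite{CCKMS}
concern its compact subsets.

\begin{proposition}
\label{prop:inj}
Under Assumption~\ref{ass:rank}, the map $x\mapsto p_x$ is injective on $U$.
In particular, every compact $I\subset U$ satisfies \eqref{eq:D}.
\end{proposition}

\begin{proof}
By \eqref{eq:chain},
$F^{(n)}(x)=\bigl(p_x(0),\partial_tp_x(0),\dots,\partial_t^np_x(0)\bigr)$.
Thus $p_x=p_y$ gives $LF^{(n)}(x)=LF^{(n)}(y)$, which for $x,y\in U$ forces
$x=y$.
\end{proof}

\subsection{Local Versus Global Existence}

If $\phi$ is real analytic, then so is each solution as a function of time
\cite[Section 4.1]{Teschl}. By the identity theorem, two observed paths that
agree on $[0,T]$ then agree for all $t\ge0$. In this case \eqref{eq:D} holds
for \emph{every} compact $I\subset\R^d$, with no rank condition. The two
forecasting theorems below therefore apply to the Lorenz '63 and Lorenz '96
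models on arbitrary compact sets, whichever coordinates are observed. The
numerical experiments in \cite{CCKMS} take this global existence of $\Psid_F$
as an assumption.

\section{Existence of the Forecasting Map}
\label{sec:exist}

Property \eqref{eq:D} defines the map, and a standard compactness argument
shows that it is continuous.

\begin{theorem}[Existence of $\Psid_F$]
\label{thm:exist}
Let Assumption~\ref{ass:reg} hold and let $I$ be a compact set satisfying
\eqref{eq:D}; under Assumption~\ref{ass:rank}, $I$ may be any compact subset of
$U$. Then there is a continuous operator
$\Psid_F\colon S^I\to C^k([T,T+\tau];\R^{d_p})$ with
\[
\Psid_F(p_x)=p_x^+\qquad\text{for all }x\in I.
\]
\end{theorem}

\begin{proof}
By \eqref{eq:D} the formula is unambiguous. If
$Z\subset C^k([T,T+\tau];\R^{d_p})$ is closed, then $\{x\in I:p_x^+\in Z\}$ is
compact. Its image under $x\mapsto p_x$ is $(\Psid_F)^{-1}(Z)$, which is
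therefore compact and hence closed.
\end{proof}

Continuity here refers to the supremum metric on $S^I$. It implies continuity
for the $C^k$ metric used in \cite{CCKMS}.

\section{Approximation of the Forecasting Map}
\label{sec:approx}

We approximate $\Psid_F$ by operators of the form
\begin{equation}
\label{eq:form}
\Psi(p;\theta)(t)=G\Bigl(\frac1T\int_0^TR\bigl(p(s),s\bigr)\,\rd s,\ t\Bigr),
\end{equation}
where $R$ and $G$ are shallow networks with weights $\theta$. Attention with
zero queries and keys returns the mean of its values. So \eqref{eq:form} is
exactly a transformer neural operator with input network $R$ and output network
$G$, in both the self-attention and the cross-attention architecture; see
Appendix~\ref{app:arch}. We first prove a density statement, and then use it
once for $R$ and once for $G$.

Given a compact metric space $X$, an interval $J=[t_0,t_1]$ and an integer
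$k\ge0$, let $\cB^k$ be the space of functions $z\colon X\times J\to\R$ for
which $z,\partial_tz,\dots,\partial_t^kz$ exist and are jointly continuous. Its
norm is $\|z\|_k=\sup_{x\in X}\|z(x,\cdot)\|_{C^k}$.

\begin{proposition}
\label{prop:density}
Let $H\subset C(X)$ be a linear subspace that separates points. Then, for every
$k\ge0$, the functions
\[
(x,t)\mapsto\sigma\bigl(h(x)+at+b\bigr),\qquad h\in H,\quad a,b\in\R,
\]
span a dense subspace of $\cB^k$.
\end{proposition}

\begin{proof}
Let $\cG$ be the vector space of functions $h(x)+at+b$, let $\cA$ be the
algebra generated by $\cG$, and let $\cN$ be the closed span of
$\{\sigma(w):w\in\cG\}$ in $\cB^k$.

\emph{Step 1: $\cA\subset\cN$.} We show by induction on $m$ that
\begin{equation}
\label{eq:products}
v_1\cdots v_m\,\sigma^{(m)}(w)\in\cN
\qquad\text{for all }v_1,\dots,v_m,w\in\cG .
\end{equation}
For $m=0$ this is the definition of $\cN$. Suppose it holds for $m$, and let
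$v\in\cG$. Taylor's formula gives
\[
\frac{\sigma^{(m)}(w+\lambda v)-\sigma^{(m)}(w)}{\lambda}
= v\,\sigma^{(m+1)}(w)
+\lambda v^2\int_0^1(1-\rho)\,\sigma^{(m+2)}(w+\rho\lambda v)\,\rd\rho .
\]
Multiply by $v_1\cdots v_m$. The left side then lies in $\cN$. The last term
has $\cB^k$ norm $O(|\lambda|)$ as $\lambda\to0$, because $\sigma$ is smooth and
each element of $\cG$ is bounded with constant $t$-derivative. Since $\cN$ is
closed, \eqref{eq:products} holds for $m+1$.

As $\sigma$ is not a polynomial, for each $m$ there is $b\in\R$ with
$\sigma^{(m)}(b)\ne0$. Taking $w\equiv b$ in \eqref{eq:products} shows that
$\cN$ contains every product $v_1\cdots v_m$, and these span $\cA$.

\emph{Step 2: $\cA$ is dense in $\cB^k$.} We use induction on $k$. The algebra
$\cA$ contains the constants and separates the points of $X\times J$, so the
case $k=0$ is the Stone--Weierstrass theorem. For $k\ge1$, $z\in\cB^k$ and
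$\delta>0$, choose $\alpha,\beta\in\cA$ with $\|z-\alpha\|_0\le\delta$ and
$\|\partial_tz-\beta\|_{k-1}\le\delta$, and set
\[
\gamma(x,t)=\alpha(x,t_0)+\int_{t_0}^t\beta(x,s)\,\rd s .
\]
The elements of $\cA$ are exactly the polynomials in $t$ with coefficients in
the algebra generated by $H$ and $1$, so $\gamma\in\cA$. Moreover,
\[
\|z-\gamma\|_k\le\|z-\gamma\|_0+\|\partial_tz-\beta\|_{k-1}
\le(1+|J|)\,\delta+\delta. \qedhere
\]
\end{proof}

\begin{theorem}[Universal Approximation for Forecasting]
\label{thm:approx}
Under the hypotheses of Theorem~\ref{thm:exist}, for every $\epsilon>0$ there
is a transformer neural operator of the form \eqref{eq:form} such that
\[
\sup_{p\in S^I}\bigl\|\Psid_F(p)-\Psi(p;\theta)\bigr\|_{C^k([T,T+\tau];\R^{d_p})}
\le\epsilon .
\]
\end{theorem}

\begin{proof}
For a shallow network $r\colon\R^{d_p+1}\to\R$ put
\[
h_r(p)=\frac1T\int_0^Tr\bigl(p(s),s\bigr)\,\rd s .
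\]
Since $r$ is uniformly continuous on bounded sets, $h_r$ is continuous on
$S^I$. These functionals form a linear subspace $H$ of $C(S^I)$.

\emph{The input network.} We check that $H$ separates points. Let
$p\ne\tilde p$ in $S^I$, so that $\eta=\frac1T\int_0^T|\tilde p-p|\,\rd s>0$,
and let $B\subset\R^{d_p}$ be a closed ball containing the ranges of both
paths. Apply Proposition~\ref{prop:density} on $B\times[0,T]$, in the uniform
norm, with the linear functionals on $\R^{d_p}$ as the separating subspace. It
gives a shallow network $r$ within $\eta/3$ of the continuous function
$(u,s)\mapsto|u-p(s)|$. Then $h_r(p)\le\eta/3<2\eta/3\le h_r(\tilde p)$.

\emph{The output network.} Now apply Proposition~\ref{prop:density} on
$S^I\times[T,T+\tau]$ with the subspace $H$. By Theorem~\ref{thm:exist}, each
component of $(p,t)\mapsto\Psid_F(p)(t)$ belongs to $\cB^k$. Approximate each
component to within $\epsilon/d_p$ and collect the terms. This gives shallow
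networks $r_j$, scalars $a_j,b_j$ and vectors $c_j\in\R^{d_p}$ with
\[
\sup_{p\in S^I}\Bigl\|\Psid_F(p)-\sum_{j=1}^N
c_j\,\sigma\bigl(h_{r_j}(p)+a_jt+b_j\bigr)\Bigr\|_{C^k}\le\epsilon ,
\]
the norm being taken in the variable $t$. The sum is \eqref{eq:form} with
$R=(r_1,\dots,r_N)$ and $G(\xi,t)=\sum_{j}c_j\,\sigma(\xi_j+a_jt+b_j)$.
\end{proof}

\begin{remark}[Range of the Approximant]
The statement in \cite{CCKMS} writes the codomain of $\Psi(\cdot;\theta)$ as
the set $\{p_x^+:x\in I\}$, viewed inside $C^k$. What is proved there, as here,
is that $\Psi$ takes values in $C^k$, within $\epsilon$ of the true future.
Exact membership in that set cannot be required. For example, take
$\dot p=q+\max(q-2,0)^{k+1}$, $\dot q=1$, $I=\{0\}$, $T=1$ and $\tau=2$. The
rank condition holds at the origin with $n=1$ and $L=\Id$. The observed path
$t^2/2$ is smooth, and hence so is its image under any of the operators in
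Appendix~\ref{app:arch}, but the true future is not smooth at $t=2$.
\end{remark}

\section{Extensions to the Smoothing Problem}
\label{sec:smooth}

The preceding proofs use only two facts about the target $p_x^+$: it depends
continuously on $x$ in $C^k$, and it is determined by $p_x$. They therefore
also apply to recovery of the hidden path.

\begin{theorem}[Existence and Universal Approximation for Smoothing]
\label{thm:smooth}
Let Assumption~\ref{ass:reg} hold and let $I$ be a compact set on which
$x\mapsto p_x$ is injective; under Assumption~\ref{ass:rank}, $I$ may be any
compact subset of $U$. Then $\Psid_S(p_x)=q_x$ defines a continuous operator
$\Psid_S\colon S^I\to C^k([0,T];\R^{d_q})$. For every $\epsilon>0$ there is a
transformer neural operator of the form \eqref{eq:form} such that
\[
\sup_{p\in S^I}\bigl\|\Psid_S(p)-\Psi(p;\theta)\bigr\|_{C^k([0,T];\R^{d_q})}
\le\epsilon .
\]
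\end{theorem}

\begin{proof}
By injectivity, $p_x$ determines $q_x$ for $x\in I$. Repeat the proofs of
Theorems~\ref{thm:exist} and~\ref{thm:approx} with $q_x$, $[0,T]$ and
$\R^{d_q}$ as the target, the output interval and the output space.
\end{proof}

Injectivity is also necessary for $\Psid_S$ to exist, since
$x=(p_x(0),q_x(0))$.

\section{Conclusions and Future Directions}
\label{sec:conc}

On a compact set of initial conditions, the forecasting and smoothing maps are
continuous, and can be approximated in $C^k$ by transformers, as soon as they
are well defined. The rank condition is one way to ensure that they are. This
recovers the four main theorems of \cite{CCKMS} with the same norms and
architectures. The argument exploits the fact that outputs are functions of
time alone; it does not reprove the results of \cite{CKLS,LLS} on general
Lipschitz domains, which these problems do not require. Two questions lie
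beyond it.
\begin{enumerate}
\item Like the proof in \cite{CCKMS}, ours gives no bound on the widths of $R$
and $G$ or on the size of their weights. It would be useful to derive such
bounds from a quantitative form of \eqref{eq:D}.
\item Both proofs use attention only to average. They do not show what is
gained by learning nonzero queries and keys.
\end{enumerate}

\appendix

\section{Architectural Details}
\label{app:arch}

We recall the architectures to which the approximation theory of
\cite[Appendix C.3]{CCKMS} and \cite{CKLS} refers, and verify that they contain
\eqref{eq:form}. They act on functions on $[0,1]$. As in \cite{CCKMS}, time is
rescaled: the input is $u(s)=p(Ts)$, and the output at $s$ is read as the value
at time $t=t_0+|J|s$, where $J=[t_0,t_1]$ is the output interval.

Attention is the operator
\[
\sC(v,u;Q,K,V)(s)=
\frac{\int_0^1e^{\langle Qv(s),Ku(y)\rangle}\,Vu(y)\,\rd y}
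{\int_0^1e^{\langle Qv(s),Ku(y)\rangle}\,\rd y},
\]
so that $\sC(v,u;0,0,\Id)$ is the constant function $\int_0^1u(y)\,\rd y$. Each
of the layers $\sT_{\rm in}$ and $\sT_{\rm out}$ applies a shallow network
pointwise to $(u(s),s)$. The encoder $\sE(u)$ performs the updates
\begin{align*}
u&\leftarrow W_1^\sE u+\sC(u,u;Q^\sE,K^\sE,V^\sE),\\
u&\leftarrow W_2^\sE u+W_3^\sE\sigma(W_4^\sE u+b_1^\sE)+b_2^\sE .
\end{align*}
The decoder $\sD(v,u)$ starts from a fixed query function $v$, a rescaled
identity, and performs
\begin{align*}
v&\leftarrow S_{\rm in}v,\\
v&\leftarrow W_1^\sD v+\sC(v,v;Q_1^\sD,K_1^\sD,V_1^\sD),\\
v&\leftarrow W_2^\sD(v,u)+\sC(v,u;Q_2^\sD,K_2^\sD,V_2^\sD),\\
v&\leftarrow W_3^\sD v+W_4^\sD\sigma(W_5^\sD v+b_1^\sD)+b_2^\sD .
\end{align*}
The self-attention operator is $\sT_{\rm out}\circ\sE\circ\sT_{\rm in}$, and
the cross-attention operator is
$\sT_{\rm out}\circ\sD(v,\cdot)\circ\sE\circ\sT_{\rm in}$.

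Set $V^\sE=W_2^\sE=V_2^\sD=W_3^\sD=\Id$, and set all other encoder and decoder
parameters to zero. Then $\sE$ and $\sD(v,\cdot)$ each replace a function by
its mean, and so does their composition. Finally take
\[
\sT_{\rm in}(u)(s)=R\bigl(u(s),Ts\bigr),\qquad
\sT_{\rm out}(u)(s)=G\bigl(u(s),t_0+|J|s\bigr).
\]
These are shallow networks in $(u(s),s)$, since an affine change of time is
absorbed into the weights and biases. With these choices both architectures
equal \eqref{eq:form}.

\begin{thebibliography}{99}

\bibitem{CCKMS}
E.~Calvello, E.~Carlson, N.~Kovachki, M.~N. Manta and A.~M. Stuart,
\emph{Formulation and learning of the forecasting problem},
arXiv:2603.20359, 2026.

\bibitem{CKLS}
E.~Calvello, N.~B. Kovachki, M.~E. Levine and A.~M. Stuart,
\emph{Continuum attention for neural operators},
J. Mach. Learn. Res., 26(300) (2025), pp.~1--52.

\bibitem{CST}
C.~Cuchiero, P.~Schmocker and J.~Teichmann,
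\emph{Global universal approximation of functional input maps on weighted
spaces}, arXiv:2306.03303, 2023.

\bibitem{FHP}
T.~Furuya, M.~V. de~Hoop and G.~Peyr\'e,
\emph{Transformers are universal in-context learners},
in International Conference on Learning Representations, 2025;
arXiv:2408.01367.

\bibitem{HK}
R.~Hermann and A.~J. Krener,
\emph{Nonlinear controllability and observability},
IEEE Trans. Automat. Control, 22 (1977), pp.~728--740.

\bibitem{Ismailov}
V.~Ismailov,
\emph{On shallow feedforward neural networks with inputs from a topological
space}, arXiv:2504.02321, 2025.

\bibitem{KL}
N.~F. Koren and S.~Lanthaler,
\emph{Merging memory and space: a state space neural operator},
Trans. Mach. Learn. Res., 2026; arXiv:2507.23428.

\bibitem{LLS}
S.~Lanthaler, Z.~Li and A.~M. Stuart,
\emph{Nonlocality and nonlinearity implies universality in operator learning},
arXiv:2304.13221, 2023.

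\bibitem{LLPS}
M.~Leshno, V.~Ya. Lin, A.~Pinkus and S.~Schocken,
\emph{Multilayer feedforward networks with a nonpolynomial activation function
can approximate any function},
Neural Networks, 6 (1993), pp.~861--867.

\bibitem{LX}
X.~Liu and D.~Xiu,
\emph{Predictability of observables of dynamical systems},
arXiv:2603.20641, 2026.

\bibitem{Pinkus}
A.~Pinkus,
\emph{Approximation theory of the MLP model in neural networks},
Acta Numer., 8 (1999), pp.~143--195.

\bibitem{Rudin}
W.~Rudin,
\emph{Principles of Mathematical Analysis}, 3rd ed., McGraw-Hill, 1976.

\bibitem{Stinchcombe}
M.~B. Stinchcombe,
\emph{Neural network approximation of continuous functionals and continuous
functions on compactifications},
Neural Networks, 12 (1999), pp.~467--477.

\bibitem{Teschl}
G.~Teschl,
\emph{Ordinary Differential Equations and Dynamical Systems},
American Mathematical Society, 2012.

\end{thebibliography}

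\end{document}
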